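\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ks}{\mathcal{K}^{*}}
\newcommand{\Ko}{\mathcal{K}^{\circ}}
\newcommand{\Kmin}{\mathcal{K}_{\min}}
\newcommand{\Kup}{\mathcal{K}_{\mathrm{up}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oneC}{C_1^n}
\newcommand{\one}{\mathbf{1}}

\title{1-convex extensions of general incomplete games\\ and the coincidence of average values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incomplete cooperative game specifies the worth of only those coalitions that lie in a family $\K$. Bok and \v{C}ern\'y studied 1-convex extensions for two kinds of families. For minimal incomplete games, they found that the $\tau$-value, the nucleolus and the Shapley value agree at the centre of gravity of the extreme games. We treat general families on $n\ge3$ players.

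First, for every $\K$ we characterise extendability, and we describe the extreme games and extreme rays through a polyhedron in $\R^{n+1}$. This also corrects the earlier description: a minimal incomplete game with positive total excess has $n+1$ extreme games, not $n$.

Second, suppose that the grand coalition is known and extreme games exist. We determine all families on which the three average values agree for every extendable game. Apart from one exceptional family, the known coalitions of size at most $n-2$ must contain $|\K|-n-1$ disjoint balanced collections, on each of which the weight of $S$ is proportional to $\binom{n-2}{|S|-1}^{-1/2}$, and this condition is sufficient. We also determine when the conic values agree with them, and when the average $\tau$-value is additive.

Finally, we list the extreme games and compute the average values in polynomial time for laminar families that contain the singletons and the grand coalition but no coalition of size $n-1$. For general families, approximating these values is NP-hard, even if all known proper coalitions have at most three players.
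\end{abstract}

\tableofcontents

\section{Introduction}

A cooperative game on $n$ players is given by exponentially many numbers, and often only a few of them are available. Incomplete games, introduced by Willson~\cite{Willson}, model this situation. One assumes that the true game lies in a given class and studies the members of that class which agree with the data. Masuya and Inuiguchi~\cite{MI} did so for superadditive games when only the singletons and the grand coalition are known. Such incomplete games are called \emph{minimal}.

Bok and \v{C}ern\'y~\cite{BC} considered the class of 1-convex games. They studied the extensions of minimal games and of games with defined upper vector. For minimal games, they found that the $\tau$-value, the nucleolus and the Shapley value of the centre of gravity of the extreme games coincide, and they named the result the \emph{average value}. They proposed other families of known coalitions for future research.

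Since then, \v{C}ern\'y~\cite{Approx} has used 1-convex extensions of minimal games to approximate solution concepts. Wider families have been treated for other classes of games. \v{C}ern\'y, Bok, Hartman and Hlad\'ik~\cite{CBHH} described positive extensions in general, and \v{C}ern\'y and Grabisch~\cite{CG} studied player-centered families. \v{C}ern\'y~\cite{UD} averaged the Shapley value over positive extensions on intersection-closed families. For 1-convex extensions, we know of no earlier result beyond the two cases in~\cite{BC}.

\subsection{Our results and structure of the paper}

Throughout, $n\ge3$. We call the family $\K$ of known coalitions \emph{admissible} if it contains the grand coalition and its incidence vectors span $\R^n$. The spanning condition is exactly what is needed for extreme games to exist.

\begin{itemize}
\item Sections~\ref{sec:mot} and~\ref{sec:pre} give motivation and background.
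\item Section~\ref{sec:gen} deals with general incomplete games.
\begin{itemize}
\item Subsection~\ref{sub:desc} characterises extendability and describes the extensions for every $\K$ (Theorems~\ref{thm:ext} and~\ref{thm:desc}). Corollary~\ref{cor:min} supplies an extreme game that is missing from \cite[Theorems 13 and 14]{BC}.
\item Subsection~\ref{sub:val} contains the main result, Theorem~\ref{thm:main}. It extends the coincidence theorem of~\cite{BC} from one family to the exact list of admissible families for which it holds. Theorem~\ref{thm:conic} does the same with the conic values included.
\item Subsection~\ref{sub:add} determines the admissible families on which the average $\tau$-value is additive (Theorem~\ref{thm:add}). Among those containing all singletons, they are precisely the two cases studied in~\cite{BC}.
\end{itemize}
\item Section~\ref{sec:sing} assumes that the singletons and the grand coalition are known. For laminar families without coalitions of size $n-1$, we list the extreme games and compute the average values in polynomial time (Theorems~\ref{thm:hier} and~\ref{thm:poly}). For general families, it is NP-hard to estimate a player's average $\tau$-value within any fixed fraction below one half of the range of that player's possible $\tau$-values (Theorem~\ref{thm:hard}).
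\item Section~\ref{sec:con} states some remaining questions.
\end{itemize}

\section{Motivation}\label{sec:mot}

\paragraph{Data on groups.} The available data may concern teams or departments as well as individuals. As soon as one coalition of intermediate size is added to a minimal game, neither case of~\cite{BC} applies.

\paragraph{Choosing a value.} The average value is attractive because three different principles of fair division lead to it. Someone who decides which coalitions to evaluate may want to know which choices guarantee this agreement, whatever the measured worths turn out to be.

\paragraph{Computation.} An incomplete game can have a short description and exponentially many extreme games. It is therefore not clear in advance whether their average can be computed efficiently.

\section{Preliminaries}\label{sec:pre}

Let $N=\{1,\dots,n\}$. The sizes of $S,T\subseteq N$ are $s,t$, the incidence vector of $S$ is $\one_S$, and $x(S)=\sum_{i\in S}x_i$. For $\emptyset\ne S\subsetneq N$ we put
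\[
a_S=\one_S-\frac sn\one_N,\qquad \kappa_s=1-\frac sn,\qquad
\gamma_s=\frac{1}{(n-1)\binom{n-2}{s-1}}.
\]

\subsection{Convex sets}

We use standard facts on polyhedra, including Farkas' lemma; see~\cite{Ziegler}. A cone is \emph{pointed} if it contains no line. A finitely generated pointed cone is generated by its extreme rays, and each of these contains one of the given generators.

Let $A$ be a matrix with columns $A_i$, and let $\cC$ be the cone they generate. For $d\in\cC$ put
\[
Y(d)=\{y\ge0\mid Ay=d\}.
\]
A point of $Y(d)$ is a vertex if and only if the columns in its support are linearly independent. We denote the average of the vertices by $c(d)$. The map $c$ is positively homogeneous.

\begin{lemma}\label{lem:c}
\begin{enumerate}
\item If $A_i\ne0$, then $c_i(A_i)>0$.
\item Suppose that $\cC$ is pointed and $d$ generates an extreme ray. Let $\cR$ be the set of $i$ such that $A_i=\rho_id$ for some $\rho_i>0$. Then $c_i(d)=1/(|\cR|\rho_i)$ for $i\in\cR$, and $c_i(d)=0$ otherwise.
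\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, the $i$-th unit vector is a vertex of $Y(A_i)$. In the second, a nonnegative combination of columns equal to $d$ uses only columns on the ray of $d$. So the vertices are the unit vectors indexed by $i\in\cR$, divided by $\rho_i$.
\end{proof}

\subsection{Classical cooperative games}

A \emph{game} is a function $w\colon2^N\to\R$ with $w(\emptyset)=0$. Its \emph{upper vector} is given by $b^w_i=w(N)-w(N\setminus i)$, and its \emph{gap} is $g^w=b^w(N)-w(N)$.

\begin{definition}
A game $w$ is \emph{1-convex} if $g^w\ge0$ and $w(S)\le b^w(S)-g^w$ for all $S\ne\emptyset$. The class of these games is $\oneC$.
\end{definition}

The right-hand side equals $w(N)-b^w(N\setminus S)$, so equality always holds for $s\ge n-1$. All we need about the $\tau$-value and the nucleolus is the following.

\begin{theorem}[\cite{Driessen85,Driessen88}]\label{thm:dri}
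The $\tau$-value and the nucleolus of a 1-convex game $w$ both equal $\tau(w)=b^w-\frac{g^w}{n}\one_N$.
\end{theorem}

The \emph{Shapley value} is the linear map
\[
\phi_i(w)=\sum_{S\ni i}\frac{(s-1)!\,(n-s)!}{n!}\bigl(w(S)-w(S\setminus i)\bigr).
\]
For $\emptyset\ne T\subsetneq N$, let $e_T$ be the game equal to $-1$ at $T$ and to $0$ elsewhere. Substitution gives $\phi(e_T)=-\gamma_ta_T$, as in \cite[Lemma 16]{Approx}.

A collection $\B$ of nonempty proper subsets of $N$ is \emph{balanced} if there are positive \emph{weights} $\lambda_S$ with $\sum_{S\in\B}\lambda_S\one_S=\one_N$.

\subsection{Incomplete cooperative games}

An \emph{incomplete game} $(N,\K,v)$ consists of a family $\K\subseteq2^N$ containing $\emptyset$ and a function $v\colon\K\to\R$ with $v(\emptyset)=0$. The set of 1-convex games that agree with $v$ on $\K$ is $\oneC(v)$. Its members are \emph{extensions} and its vertices are \emph{extreme games}. The game $v$ is \emph{extendable} if $\oneC(v)\ne\emptyset$, and $\oneC(\K)$ is the set of extendable games on $\K$. We write
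\begin{gather*}
\Ks=\K\setminus\{\emptyset,N\},\qquad \Ko=\{S\in\K\mid1\le s\le n-2\},\qquad E=\{T\notin\K\mid1\le t\le n-2\},\\
\Kmin=\{\emptyset,N\}\cup\{\{i\}\mid i\in N\},\qquad \Kup=\{\emptyset,N\}\cup\{N\setminus i\mid i\in N\}.
\end{gather*}
The two cases of~\cite{BC} are $\K=\Kmin$ and $\K\supseteq\Kup$.

\section{General incomplete games}\label{sec:gen}

\subsection{Description of the set of $\oneC$-extensions}\label{sub:desc}

Let $P(v)$ be the set of $(b,g)\in\R^n\times\R$ such that
\[
g\ge0,\qquad b(S)-g\ge v(S)\quad(S\in\Ko),\qquad b(S)-g=v(S)\quad(S\in\K,\ s\ge n-1).
\]
A coalition $S\in\K$ is \emph{tight} at $(b,g)$ if $b(S)-g=v(S)$. In particular, $\emptyset$ is tight if and only if $g=0$. Define
\[
v_{b,g}(S)=\begin{cases}v(S),&\text{if }S\in\K,\\ b(S)-g,&\text{if }S\notin\K.\end{cases}
\]
For the zero function on $\K$ we write $P(0)$ and $0_{b,g}$. The next lemma is an incomplete version of Driessen's description of 1-convexity by the gap function~\cite{Driessen85}.

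\begin{lemma}\label{lem:bij}
The map $(b,g,\beta)\mapsto v_{b,g}+\sum_{T\in E}\beta_Te_T$ is an affine bijection from $P(v)\times\R_+^E$ onto $\oneC(v)$. The image of $(b,g,\beta)$ has upper vector $b$ and gap $g$.
\end{lemma}
\begin{proof}
The image $w$ satisfies $w(S)=b(S)-g$ for $s\ge n-1$. Hence $b^w=b$ and $g^w=g$, which also proves injectivity. Further, $w$ agrees with $v$ on $\K$, and $w(S)\le b(S)-g$ for all $S\neq\emptyset$. Thus $w\in\oneC(v)$. Conversely, an extension $w$ is the image of $(b^w,g^w)\in P(v)$ together with $\beta_T=b^w(T)-g^w-w(T)\ge0$.
\end{proof}

This yields a criterion of the Bondareva--Shapley type.

\begin{theorem}\label{thm:ext}
An incomplete game $(N,\K,v)$ is extendable if and only if $\sum_S\lambda_Sv(S)\le0$ for every $\lambda\in\R^{\K\setminus\{\emptyset\}}$ that is nonnegative on $\Ko$ and satisfies $\sum_S\lambda_S\one_S=0$ and $\sum_S\lambda_S\ge0$.
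\end{theorem}
\begin{proof}
Apply Farkas' lemma to $P(v)$. The multiplier of the constraint $g\ge0$ is $\sum_S\lambda_S$.
\end{proof}

\begin{theorem}\label{thm:desc}
Let $(N,\K,v)$ be extendable. Extreme games exist if and only if the vectors $\one_S$, $S\in\K$, span $\R^n$. In that case:
\begin{enumerate}
\item The extreme games are the games $v_{b,g}$, $(b,g)\in P(v)$, for which some $n+1$ tight coalitions have affinely independent incidence vectors.
\item The extreme rays are generated by the games $e_T$, $T\in E$, and the games $0_{b,g}$, where $(b,g)$ generates an extreme ray of $P(0)$. If $\K\supseteq\Kmin$ or $\K\supseteq\Kup$, only the games $e_T$ occur.
\end{enumerate}
\end{theorem}
\begin{proof}
Up to sign, the normals of the constraints of $P(v)$ are $(\one_S,-1)$, $S\in\K$. As $\emptyset\in\K$, they span $\R^{n+1}$ exactly when the $\one_S$ span $\R^n$. A point of $P(v)$ is a vertex exactly when the tight normals span $\R^{n+1}$. The recession cone of $P(v)\times\R_+^E$ is $P(0)\times\R_+^E$. Now apply Lemma~\ref{lem:bij}.

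Let $(b,g)\in P(0)$. If $\K\supseteq\Kmin$, then $b_i\ge g\ge0$ and $b(N)=g$, so $(b,g)=0$. If $\K\supseteq\Kup$, the equalities alone give $(b,g)=0$.
\end{proof}

\paragraph{Slack coordinates.} From now on $\K$ is admissible. We pass to slack variables, as in Gale duality~\cite{Ziegler}. The vectors $a_S$, $S\in\Ks$, span the hyperplane $x(N)=0$. Hence the space
\[
L=\Bigl\{\lambda\in\R^{\Ks}\Bigm|\sum_S\lambda_Sa_S=0\Bigr\}
\qquad\text{has dimension}\qquad r=|\K|-n-1.
\]
Its nonzero nonnegative vectors are exactly the positive multiples of weight vectors of balanced collections in $\Ks$. For $\lambda\in L$ put
\[
\mu(\lambda)=\sum_S\kappa_s\lambda_S,\qquad \Delta_\lambda(v)=\sum_S\lambda_S\Bigl(\frac snv(N)-v(S)\Bigr).
\]
Choose a basis $\lambda^1,\dots,\lambda^r$ of $L$. Define a matrix $A$ with columns indexed by $\Ko\cup\{\emptyset\}$, and a vector $d(v)$, by
\[
A_{jS}=\lambda^j_S\quad(S\in\Ko),\qquad A_{j\emptyset}=\mu(\lambda^j),\qquad d_j(v)=\Delta_{\lambda^j}(v).
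\]
The symbols $\cC$, $Y$ and $c$ now refer to this matrix. Changing the basis of $L$ amounts to changing coordinates in $\R^r$.

For $(b,g)\in P(v)$, put $y_\emptyset=g$ and $y_S=b(S)-g-v(S)$ for $S\in\Ko$. We use the convention $y_S=c_S(d)=0$ for $s=n-1$. The vector $x=\tau(v_{b,g})=b-\frac gn\one_N$ then satisfies
\begin{equation}\label{eq:slack}
x(N)=v(N),\qquad x(S)=v(S)+y_S+\kappa_sy_\emptyset\quad(S\in\Ks).
\end{equation}

\begin{lemma}\label{lem:slack}
Let $\K$ be admissible.
\begin{enumerate}
\item The map $(b,g)\mapsto y$ is an affine bijection from $P(v)$ onto $\{y\ge0\mid Ay=d(v)\}$.
\item The linear map $v\mapsto d(v)$ sends $\oneC(\K)$ onto $\cC$.
\item The matrix $A$ has rank $r$. If $\K\not\supseteq\Kup$, the columns $A_S$, $S\in\Ko$, already span $\R^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $y\ge0$, system~\eqref{eq:slack} prescribes $x(N)$ and the products
\[
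\langle a_S,x\rangle=v(S)-\tfrac snv(N)+y_S+\kappa_sy_\emptyset.
\]
It is solvable if and only if the vector of these right-hand sides is orthogonal to $L$, that is, $Ay=d(v)$. The solution is unique by admissibility, and $(x+\frac{y_\emptyset}n\one_N,\,y_\emptyset)$ is the required point of $P(v)$. This proves part 1, and shows that $v$ is extendable exactly when $d(v)\in\cC$.

For any $y\ge0$, the game with $v(N)=0$ and $v(S)=-y_S-\kappa_sy_\emptyset$ on $\Ks$ has $d(v)=Ay$. This proves part 2.

Suppose that $0\ne\lambda\in L$ vanishes on $\Ko$. The only linear relations among the vectors $a_{N\setminus i}=-a_{\{i\}}$ have all $n$ coefficients equal. Hence $\K\supseteq\Kup$ and $\mu(\lambda)\ne0$. This proves part 3.
\end{proof}

Disjoint balanced collections give linearly independent vectors of $L$. So $\Ks$ contains at most $r$ pairwise disjoint balanced collections. The extremal case is central to our results.

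\begin{definition}
An admissible family $\K$ is \emph{decomposable} if $\Ko$ contains $r=|\K|-n-1$ pairwise disjoint balanced collections $\B_1,\dots,\B_r$, called \emph{blocks}. We allow $r=0$.
\end{definition}

Here disjoint means that no coalition belongs to two blocks. The weight vectors of the blocks form a basis of $L$, so the blocks and their weights are unique. We write $\lambda_S$ for the weight of $S$ in its block. In this basis, $Ay=d(v)$ reads
\begin{equation}\label{eq:block}
\mu_jy_\emptyset+\sum_{S\in\B_j}\lambda_Sy_S=\Delta_j\qquad(j=1,\dots,r),
\end{equation}
where $\mu_j=\sum_{S\in\B_j}\lambda_S-1>0$ and $\Delta_j=v(N)-\sum_{S\in\B_j}\lambda_Sv(S)$.

\begin{theorem}\label{thm:dec}
Let $\K$ be decomposable with $r\ge1$. A game $v$ on $\K$ is extendable if and only if $g^*=\min_j\Delta_j/\mu_j\ge0$. Its extreme games are then obtained by choosing $y_\emptyset\in\{0,g^*\}$ and one coalition $S_j$ in each block, and setting $y_{S_j}=(\Delta_j-\mu_jy_\emptyset)/\lambda_{S_j}$ and all other slacks to zero. Their average slack vector $\tilde y=c(d(v))$ satisfies
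\begin{equation}\label{eq:avg}
\tilde y_\emptyset=\frac{g^*}{1+\Pi},\qquad
\tilde y_S=\frac{\Delta_j-\mu_j\tilde y_\emptyset}{|\B_j|\,\lambda_S}\quad(S\in\B_j),
\end{equation}
and its other coordinates vanish. Here $\Pi$ is the product of $|\B_j|$ over all $j$ with $\Delta_j/\mu_j=g^*$.
\end{theorem}
\begin{proof}
The extendability criterion is immediate from~\eqref{eq:block}. A set of columns of~\eqref{eq:block} is independent exactly when it contains no member of $\Ko$ outside the blocks, contains at most one member of each block, and misses some block if it contains $\emptyset$. A missed block forces $y_\emptyset=g^*$. This gives the stated vertices.

If $g^*>0$, there are $\prod_j|\B_j|$ vertices with $y_\emptyset=0$ and $\prod_j|\B_j|/\Pi$ with $y_\emptyset=g^*$. The formula for $\tilde y_\emptyset$ follows, and it is trivial if $g^*=0$. Permuting the numbers $\lambda_Sy_S$ within a block permutes the vertices. So $\lambda_S\tilde y_S$ is constant on each block, and~\eqref{eq:block} determines the constant.
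\end{proof}

\begin{corollary}\label{cor:min}
A minimal incomplete game with total excess $\Delta=v(N)-\sum_iv(i)>0$ has exactly $n+1$ extreme games. For $S\ne\emptyset$ they are given by
\[
v^i(S)=\sum_{j\in S}v(j)+|S\cap\{i\}|\,\Delta\quad(i\in N),\qquad
v^0(S)=\sum_{j\in S}v(j)+\frac{s-1}{n-1}\Delta.
\]
\end{corollary}
\begin{proof}
The singletons form the only block, and~\eqref{eq:block} is $(n-1)y_\emptyset+\sum_iy_{\{i\}}=\Delta$. The vertex with $y_{\{i\}}=\Delta$ gives $v^i$, and the vertex with $y_\emptyset=\Delta/(n-1)$ gives $v^0$.
\end{proof}

The game $v^0$ is missing from \cite[Theorems 13 and 14]{BC} and from the restatement in \cite[Theorem 14]{Approx}. It has positive gap, whereas all games in the set described there have gap zero. For a direct check, take $n=3$ and $w(S)=(s-1)/2$ for $S\ne\emptyset$. The formula for the average value in~\cite{BC} survives the correction, since $\tau_i(v^0)=\phi_i(v^0)=v(i)+\Delta/n$.

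\subsection{Values}\label{sub:val}

We use the definitions of~\cite{BC} for every admissible family.

\begin{definition}
Let $\tilde v$ be the average of the extreme games of $v\in\oneC(\K)$. The \emph{average $\tau$-value} is $\tilde\tau(v)=\tau(\tilde v)$, and the \emph{average Shapley value} is $\tilde\phi(v)=\phi(\tilde v)$.
\end{definition}

By Theorem~\ref{thm:dri}, $\tilde\tau(v)$ is also the nucleolus of $\tilde v$. It is the solution of~\eqref{eq:slack} for $y=c(d(v))$. Under the assumptions of Theorem~\ref{thm:dec}, it is therefore given by~\eqref{eq:slack} and~\eqref{eq:avg}.

\begin{lemma}\label{lem:diff}
For admissible $\K$ and $v\in\oneC(\K)$,
\[
\tilde\tau(v)-\tilde\phi(v)=\sum_{S\in\Ko}\gamma_s\,c_S(d(v))\,a_S.
\]
\end{lemma}
\begin{proof}
We have $\tilde v=v_{b,g}$, where $(b,g)$ has slack vector $c(d(v))$. Hence $\tilde v=u+\sum_{S\in\Ko}c_S(d(v))e_S$, where $u(S)=b(S)-g$ for $S\ne\emptyset$. The game $u$ is the sum of an additive game and a symmetric game, so $\phi(u)=b-\frac gn\one_N=\tilde\tau(v)$. It remains to use $\phi(e_S)=-\gamma_sa_S$.
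\end{proof}

\subsubsection{Coincidence of the average values}

\begin{theorem}\label{thm:main}
Let $\K$ be admissible. The $\tau$-value, the nucleolus and the Shapley value of $\tilde v$ coincide for every $v\in\oneC(\K)$ if and only if one of the following holds:
\begin{enumerate}
\item $\K=\Kup$;
\item $\K$ is decomposable and $\lambda_S^2\binom{n-2}{s-1}$ is constant on each block.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with sufficiency. If $\K=\Kup$, the sum in Lemma~\ref{lem:diff} is empty. If $r=0$, the only vertex is $y=0$, so the sum vanishes. In the remaining case, \eqref{eq:avg} shows that the sum is a linear combination of the vectors $\sum_{S\in\B_j}(\gamma_s/\lambda_S)a_S$. By assumption, $\gamma_s/\lambda_S$ is proportional to $\lambda_S$ on $\B_j$, so each of these vectors is zero.

For necessity, suppose that the values always coincide. By Lemmas~\ref{lem:slack} and~\ref{lem:diff}, the nonnegative vector
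\[
\lambda(d)=\bigl(\gamma_sc_S(d)\bigr)_{S\in\Ks}
\]
lies in $L$ for every $d\in\cC$.

Suppose first that $\K\supseteq\Kup$. Then every nonempty $P(v)$ is a single point, and so is every $Y(d)$. For $S\in\Ko$, the vector $\lambda(A_S)$ would then have support $\{S\}$. This is impossible, as $a_S\ne0$. Hence $\K=\Kup$.

Now suppose that $\K\not\supseteq\Kup$. We may assume $r\ge1$. Expanding $\lambda(d)$ in the basis of $L$ gives a linear functional $f_d$ on $\R^r$ with
\begin{equation}\label{eq:f}
f_d(A_S)=\gamma_sc_S(d)\quad(S\in\Ko),\qquad
f_d(A_\emptyset)=\sum_{S\in\Ko}\kappa_s\gamma_sc_S(d).
\end{equation}
Each $f_d$ is nonnegative on $\cC$. We proceed in four steps.

\emph{Step 1: $\cC$ is pointed.} By Lemma~\ref{lem:slack}, some column $A_S$ with $S\in\Ko$ is nonzero. For each such column, Lemma~\ref{lem:c} and~\eqref{eq:f} show that $f_{A_S}$ is positive at $A_S$ and at $A_\emptyset$. The sum of these functionals is positive on every nonzero column, so $\cC$ contains no line.

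Let $d^1,\dots,d^k$ generate those extreme rays of $\cC$ that contain a nonzero column $A_S$ with $S\in\Ko$. Let $\B_j$ be the set of these $S$ for the $j$-th ray. By Lemma~\ref{lem:c}, the support of $\lambda(d^j)$ is exactly $\B_j$. Thus $\B_1,\dots,\B_k$ are disjoint balanced collections, and $k\le r$.

\emph{Step 2: every $S\in\Ko$ with $A_S\ne0$ lies in some $\B_j$.} Write $A_S$ as a nonnegative combination of generators of extreme rays. We may take these to be $d^1,\dots,d^k$, together with $A_\emptyset$ if it generates a further extreme ray. Such a further ray does not contain $A_S$, by the choice of the $d^j$. So some $d^j$ has a positive coefficient. The functional $f_{d^j}$ is nonnegative on $\cC$. It is positive on the columns of $\B_j$, and hence at $d^j$. Therefore $f_{d^j}(A_S)>0$, which by~\eqref{eq:f} means that $S\in\B_j$.

\emph{Step 3: $\K$ is decomposable.} By Step 2 and Lemma~\ref{lem:slack}, the vectors $d^1,\dots,d^k$ span $\R^r$. Hence $k=r$, and the $\B_j$ are the blocks.

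\emph{Step 4: the weights.} Fix $j$ and write $A_S=\rho_Sd^j$ for $S\in\B_j$. Let $\cR$ be as in Lemma~\ref{lem:c} for $d^j$. Equation~\eqref{eq:f} and that lemma give two expressions for the same number:
\[
\lambda(d^j)_S=\rho_S\,f_{d^j}(d^j),\qquad \lambda(d^j)_S=\frac{\gamma_s}{|\cR|\,\rho_S}.
\]
Multiplying them shows that $\lambda(d^j)_S^2/\gamma_s$ is constant on $\B_j$. Since $\lambda(d^j)$ is a positive multiple of the weight vector of $\B_j$, condition 2 holds.
\end{proof}

\begin{corollary}\label{cor:only}
If the average values coincide on $\oneC(\K)$ for an admissible $\K$, then $|\K|\le2n$. Among families containing $\Kmin$, only $\Kmin$ is decomposable, and only for $\Kmin$ do the average values always coincide.
\end{corollary}
\begin{proof}
We have $|\Kup|=n+2\le2n$. A block has at least two members, so a decomposable family satisfies $|\K|-2\ge2(|\K|-n-1)$, that is, $|\K|\le2n$.

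Let $\K\supseteq\Kmin$ be decomposable. The singletons are the support of a vector of $L$, so they form a union of blocks. No proper subcollection of them is balanced, so they form one block. Hence every vector of $L$ is constant on the singletons. A coalition $S\in\Ks$ with $s\ge2$ would give the relation
\begin{equation}\label{eq:rel}
\sum_{i\in S}a_{\{i\}}-a_S=0,
\end{equation}
whose coefficients are not constant on the singletons. Thus $\K=\Kmin$, and Theorem~\ref{thm:main} gives the last claim.
\end{proof}

\subsubsection{The conic values}

Choose one generator of each extreme ray of $\oneC(v)$, using the games $e_T$ themselves and any fixed scaling of the games $0_{b,g}$. Let $\tilde e$ be their average, or $0$ if there are no rays. Following~\cite{BC}, the \emph{conic values} are $\tau^\alpha(v)=\tau(\tilde v+\alpha\tilde e)$ and $\phi^\alpha(v)=\phi(\tilde v+\alpha\tilde e)$.

\begin{theorem}\label{thm:conic}
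Let $\K$ be admissible and $\alpha>0$. Then $\tilde\tau=\tilde\phi=\tau^\alpha=\phi^\alpha$ on $\oneC(\K)$ if and only if one of the following holds:
\begin{enumerate}
\item $\K=\Kup$;
\item $\K$ is decomposable with $r\ge1$, the blocks cover $\Ko$, and any two members $S,T$ of the same block satisfy $\lambda_S=\lambda_T$ and $t\in\{s,n-s\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $P(0)\ne\{0\}$. This cone is pointed, so the sum $(b,g)$ of its chosen generators is nonzero. By Theorem~\ref{thm:dri}, $\tau^\alpha(v)-\tilde\tau(v)$ is a positive multiple of $x=b-\frac gn\one_N$. If $x=0$, then~\eqref{eq:slack} for the zero game gives $y_S+\kappa_sg=0$ for $S\in\Ks$. This forces $g=0$ and $b=0$, a contradiction. So coincidence requires $P(0)=\{0\}$. This condition holds for $\Kup$. By~\eqref{eq:block}, it holds for a decomposable family exactly when $r\ge1$ and the blocks cover $\Ko$.

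Assume now that $P(0)=\{0\}$. Then $\tau^\alpha=\tilde\tau$. The vectors $a_T$ with $T$ of any fixed size sum to zero, so
\[
|E|\,\phi(\tilde e)=-\sum_{T\in E}\gamma_ta_T=\sum_{S\in\Ko}\gamma_sa_S.
\]
Hence $\phi^\alpha=\tilde\phi$ if and only if the last sum vanishes. For $\Kup$ it is empty. If the blocks cover $\Ko$, it vanishes exactly when $\gamma_s$ is proportional to $\lambda_S$ on each block. Theorem~\ref{thm:main} asks that $\gamma_s$ be proportional to $\lambda_S^2$. Both hold exactly when $\lambda_S$ and $\gamma_s$ are constant on each block. Finally, $\gamma_s=\gamma_t$ if and only if $t\in\{s,n-s\}$.
\end{proof}

\begin{example}
Let $\Ks$ consist of $n$ coalitions of a common size $s\le n-2$, with a nonsingular incidence matrix and with each player in exactly $s$ of them. Then $r=1$, and all four values coincide. The case $s=1$ is $\Kmin$. Other instances are the lines of a finite projective plane, and the cyclic intervals of length $s$ when $\gcd(s,n)=1$. For an example with several blocks, let $n=4$ and let $\Ks$ consist of all six pairs. Then $r=3$ and $|\K|=2n$, and again all four values coincide.
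\end{example}

\begin{example}
Let $n\ge4$, and let $\Ks$ consist of $\{1,2\},\{1,3\},\{2,3\}$ and the singletons $\{4\},\dots,\{n\}$. This is a single block, with weight $\frac12$ on the pairs and $1$ on the singletons. The condition of Theorem~\ref{thm:main} is $(n-2)/4=1$. So the average values coincide for all extendable games if and only if $n=6$. Even then, the conic Shapley value differs from them.
\end{example}

\subsection{Additivity of the average $\tau$-value}\label{sub:add}

One of the axioms used for the average value in~\cite{BC} is additivity, $f(v+w)=f(v)+f(w)$. We determine when it remains valid.

\begin{theorem}\label{thm:add}
Let $\K$ be admissible. Then $\tilde\tau$ is additive on $\oneC(\K)$ if and only if one of the following holds:
\begin{enumerate}
\item the nonzero columns of $A$ lie on $r$ half-lines from the origin;
\item $\K$ is decomposable, the blocks cover $\Ks$, and $(n-s)\lambda_S$ is constant on each block.
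\end{enumerate}
\end{theorem}
\begin{proof}
For $S\in\Ks$ put $h_S(d)=c_S(d)+\kappa_sc_\emptyset(d)$. By~\eqref{eq:slack} and Lemma~\ref{lem:slack}, $\tilde\tau$ is additive if and only if $h$ is additive on $\cC$. The case $r=0$ is trivial, so let $r\ge1$.

Under condition 1 the half-lines are linearly independent, since $A$ has rank $r$. We may then take $A$ to be nonnegative with at most one nonzero entry in each column. If row $j$ has $k_j$ nonzero entries and $A_{jS}>0$, then $c_S(d)=d_j/(k_jA_{jS})$. The other coordinates vanish, so $c$ and $h$ are linear. Under condition 2, formula~\eqref{eq:avg} shows that $\lambda_Sh_S$ is constant on $\B_j$. By~\eqref{eq:block} it equals $\Delta_j/|\B_j|$, so $h$ is linear again.

Conversely, let $h$ be additive. We have $h\ge0$, and $h(d)=0$ only for $d=0$. Hence $\cC$ is pointed. Let $d^1,\dots,d^k$ generate all its extreme rays. By Lemma~\ref{lem:c}, the vectors $c(d^j)$ have disjoint nonempty supports $\cR_j$. We use the following observation twice. An additive, positively homogeneous map on $\cC$ extends to a linear map. If it sends every $d^j$ to $c(d^j)$, then the $d^j$ are independent, so $k=r$, and all its values are supported in $\bigcup_j\cR_j$.

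Suppose that some $N\setminus i$ is known. Then $h_{N\setminus i}=c_\emptyset/n$, so $c$ is additive. The observation and Lemma~\ref{lem:c} show that every nonzero column has its index in some $\cR_j$. This is condition 1.

Otherwise $\Ks=\Ko$, and $A_\emptyset=\sum_{S\in\Ko}\kappa_sA_S$ lies in the interior of $\cC$. If $r=1$, pointedness gives condition 1. If $r\ge2$, then $A_\emptyset$ is nonzero and lies on no extreme ray. Hence $c_\emptyset(d^j)=0$, and $h(d^j)$ is $c(d^j)$ with this zero coordinate omitted. So the observation applies to $h$. All coordinates of $h(A_\emptyset)$ are positive by Lemma~\ref{lem:c}, so $\cR_1,\dots,\cR_r$ partition $\Ks$.

Take the $d^j$ as unit vectors. The corresponding basis of $L$ consists of nonnegative vectors with supports $\cR_j$, so these sets are blocks. By~\eqref{eq:avg}, $\lambda_Sc_S(d)$ is constant on each block for every $d\in\cC$. The same holds for $\lambda_Sh_S(d)$ when $d=d^j$, and by linearity for every $d\in\cC$. Subtracting at $d=A_\emptyset$, where $c_\emptyset(d)>0$, shows that $\lambda_S\kappa_s$ is constant on each block.
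\end{proof}

\begin{corollary}
For $\K\supseteq\Kmin$, the average $\tau$-value is additive if and only if $\K=\Kmin$ or $\K\supseteq\Kup$.
\end{corollary}
\begin{proof}
For $\Kmin$ the matrix $A$ is one positive row, and for $\K\supseteq\Kup$ it is square. So condition 1 holds in both cases. Conversely, condition 2 forces $\K=\Kmin$ by Corollary~\ref{cor:only}.

Suppose that condition 1 holds and $N\setminus p\notin\K$ for some player $p$. Take $A$ nonnegative with at most one nonzero entry in each column. For $\lambda\in L$, the $p$-th coordinate of $\sum_S\lambda_Sa_S=0$ says that $\mu(\lambda)=\sum_{S\not\ni p}\lambda_S$. All coalitions in this sum lie in $\Ko$. Hence a row of $A$ that vanishes at $\emptyset$ also vanishes at every $\{i\}$ with $i\ne p$.

It follows that $A_{\{i\}}$ is a multiple of $A_\emptyset$ for $i\neq p$. The weight vector of the singletons shows that the factor is $1/(n-1)$. Thus $\mu(\lambda)=(n-1)\lambda_{\{i\}}$ for all $\lambda\in L$ and $i\ne p$. A relation~\eqref{eq:rel} has $\mu(\lambda)=s-1<n-1$ and $\lambda_{\{i\}}=1$ for $i\in S\setminus p$. So no such relation exists, and $\K=\Kmin$.
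\end{proof}

\section{Incomplete games with known singletons}\label{sec:sing}

In this section $\K\supseteq\Kmin$. By Theorem~\ref{thm:desc}, the extreme rays are generated by the games $e_T$, so only the extreme games remain to be found.

\subsection{Description of the extreme games for hierarchies}

\begin{definition}
A family $\K\supseteq\Kmin$ is a \emph{hierarchy} if any two members are disjoint or nested, and no member has size $n-1$.
\end{definition}

The nonempty members form a tree with root $N$, in which every $S$ with $s\ge2$ is partitioned by at least two children. For $g\in\R$ put $m_{\{i\}}(g)=v(i)+g$. For $s\ge2$, define recursively
\[
\delta_S(g)=v(S)+g-\sum_{U}m_U(g),\qquad m_S(g)=\max\Bigl\{v(S)+g,\ \sum_Um_U(g)\Bigr\},
\]
where $U$ runs over the children of $S$. Each $m_S$ is piecewise linear with slopes at least $1$. Hence $\delta_S$ has slopes at most $-1$ and a unique zero $g_S$.

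At level $g$, call $S$ \emph{active} if $g<g_S$ and \emph{critical} if $g=g_S$. The singletons and the active coalitions form a forest $\mathcal F_g$. The \emph{parts} of $S$ are the maximal members of $\mathcal F_g$ properly contained in $S$. A \emph{choice} $\pi$ selects one part of every active coalition. Following the selected parts down from an active $S$ leads to a player $\pi(S)$. Put
\[
b^\pi_i=v(i)+g+\sum_{S\text{ active},\ \pi(S)=i}\delta_S(g).
\]

\begin{theorem}\label{thm:hier}
A game $v$ on a hierarchy is extendable if and only if $g_N\ge0$. Its extreme games are, without repetition, the games $v_{b^\pi,g}$ such that $0\le g\le g_N$, $\pi$ is a choice at level $g$, and either $g=0$ or some critical coalition has no selected part.
\end{theorem}
\begin{proof}
Fix $g\ge0$ and put $z_S=b(S)-m_S(g)$. By induction on the tree, $b(S)-g\ge v(S)$ holds for all nonempty $S\in\K$ if and only if all $z_S$ are nonnegative. Given this, equality at $N$ means that $z_N=0$ and $g\le g_N$. For $s\geq2$, the sum of $z_U$ over the parts $U$ of $S$ equals $z_S+\delta_S(g)$ if $S$ is active, and $z_S$ otherwise.

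So the slice of $P(v)$ at level $g$ is empty if $g>g_N$. If $g\le g_N$, it is affinely isomorphic to the set of nonnegative vectors $z$ on $\mathcal F_g$ that vanish at the roots and satisfy
\[
\sum_{U\text{ part of }S}z_U=z_S+\delta_S(g)\qquad(S\text{ active}).
\]
In any solution, every active coalition has a part with $z_U>0$. A vertex has at most as many positive coordinates as there are active coalitions, so it has exactly one such part for each. Conversely, every choice $\pi$ supports exactly one solution, which is therefore a vertex. This solution is positive precisely on the selected parts, and it corresponds to $b^\pi$. Thus the slice is nonempty, and its vertices are the distinct points $b^\pi$.

A vertex of $P(v)$ is a vertex of its slice. For $g=0$ the converse holds, because that slice is a face. Let $g>0$. The tight coalitions at $(b^\pi,g)$ are the $n$ unselected members of $\mathcal F_g$ and the critical coalitions with no selected part. A vertex needs $n+1$ tight coalitions, so it needs one of the second kind. Conversely, let $T$ be of the second kind, with parts $U_1,\dots,U_k$. These $k+1$ coalitions are tight, and their equations give
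\[
(k-1)g=v(T)-\sum_jv(U_j).
\]
As $k\ge2$, the tight equations determine $g$. They then determine $b$, since $b^\pi$ is a vertex of the slice.
\end{proof}

\subsection{Computing the values}

The input is a list of the known coalitions and their rational worths.

\begin{theorem}\label{thm:poly}
For extendable games on hierarchies, the number of extreme games and the values $\tilde\tau$ and $\tilde\phi$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
The breakpoints of $m_S$ are among the $g_T$ with $T\subseteq S$. Each piece has an integer slope of at most $n$ and an intercept that is a sum of at most $n$ known worths. So all $g_S$ can be computed from the leaves upwards. By Theorem~\ref{thm:hier}, only the level $0$ and the at most $n-1$ levels $g_S$ can carry extreme games.

At a fixed level, the choices form a Cartesian product with one factor for each active coalition. At a positive level, we must discard those choices in which every critical $T$ has a selected part. For a given $T$, this requirement is either impossible or restricts only the factor of the smallest active coalition containing $T$. Hence the discarded choices also form a product, possibly empty.

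For a uniformly random member of a nonempty product, the probability that $\pi(S)=i$ is the product of the selection probabilities along the path from $S$ to $i$. We can therefore count the choices and sum the vectors $b^\pi$ over both products, and subtract. This gives the number and the average of the vertices of $P(v)$. Theorem~\ref{thm:dri} and Lemma~\ref{lem:diff} give the two values.
\end{proof}

For any extendable game with $\K\supseteq\Kmin$, two linear programs over $P(v)$ give the interval $\{\tau_p(w)\mid w\in\oneC(v)\}$ for a player $p$. Its midpoint estimates $\tilde\tau_p(v)$ within half the length of the interval. The next theorem shows that no smaller fixed fraction can be guaranteed in polynomial time, unless $\mathrm P=\mathrm{NP}$.

Elbassioni and Tiwary~\cite{ET} showed that the average of the vertices is \#P-hard to compute for general polytopes, and NP-hard to approximate for unbounded polyhedra. Guo and Jerrum~\cite{GJ} studied the hardness of approximately counting vertices. We use the standard method of replicating a gadget until optimal solutions dominate the count, as in~\cite{JVV}.

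\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<\frac12$. Consider extendable games with $\K\supseteq\Kmin$ and $|\K|\le2n+2$, in which every $S\in\Ks$ has $s\le3$ and $v(S)\in\{0,1,2\}$, together with a player $p$ such that $\{\tau_p(w)\mid w\in\oneC(v)\}=[0,1]$. It is NP-hard to distinguish the case $\tilde\tau_p(v),\tilde\phi_p(v)\le\varepsilon$ from the case $\tilde\tau_p(v),\tilde\phi_p(v)\ge1-\varepsilon$.
\end{theorem}
\begin{proof}
We reduce from the NP-complete problem of deciding whether a graph $G$ has an independent set of size $\ell$, where $1\le\ell\le|V(G)|$. Add a vertex $p$ adjacent to all others, and let $V$ be the new vertex set. Put $\omega_p=2\ell-1$ and $\omega_u=2$ for $u\ne p$. For $U\subseteq V$ let
\[
F(U)=\omega(U)+(2\ell+1)\cdot\#\{\text{edges not contained in }U\}.
\]
If $U$ contains an edge, deleting one of its ends increases $F$. So the maximisers of $F$ are the independent sets of largest weight. If $G$ has an independent set of size $\ell$, none of them contains $p$. Otherwise $\{p\}$ is the only maximiser.

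\emph{The game.} Let $M=|V|+\lceil12/\varepsilon\rceil$. Introduce players $u,u'$ for each $u\in V$. Form a list $Q_1,Q_2,\dots$ that contains $M\omega_u$ copies of $\{u\}$ for each vertex $u$, and $M(2\ell+1)$ copies of $\{u_1',u_2'\}$ for each edge $u_1u_2$. Introduce players $q_j,q_j'$ for each entry of the list. All singletons have worth $0$, and the other known proper coalitions are given by
\[
v(\{u,u'\})=1,\qquad v(\{q_j,q_j'\})=2,\qquad v(Q_j\cup\{q_j'\})=2.
\]
The pairs of the first two kinds partition $N$. Let $v(N)$ be the sum of their worths. The construction has polynomial size, $|\K|\le2n+2$, and $n\ge M>12/\varepsilon$.

\emph{Its extreme games.} Summing the constraints of $P(v)$ over the partition gives $b(N)-\frac n2g\ge v(N)=b(N)-g$. Hence $g=0$ and all pairs of the partition are tight. After eliminating the primed coordinates, $P(v)$ becomes
\[
0\le b_u\le1\quad(u\in V),\qquad 0\le b_{q_j}\le b(Q_j)\quad\text{for all }j,
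\]
where $b_{u'}=1-b_u$. The constraint $b_{q_j'}\ge0$ is redundant, because $b(Q_j)\le2$. So $v$ is extendable, and $\tau_p=b_p$ ranges over $[0,1]$.

At a vertex, each $b_{q_j}$ equals $0$ or $b(Q_j)$. With these equations kept, the vector $(b_u)_{u\in V}$ can move freely in the cube. It must therefore be the incidence vector of a set $U\subseteq V$. Conversely, every such point is a vertex. For a given $U$, exactly $MF(U)$ entries of the list have $b(Q_j)>0$. Thus $U$ accounts for exactly $2^{MF(U)}$ vertices.

The sets that do not maximise $F$ account for a fraction of at most $2^{|V|-M}\le\varepsilon/2$ of all vertices. Hence $\tilde\tau_p(v)\le\varepsilon/2$ if $G$ has an independent set of size $\ell$, and $\tilde\tau_p(v)\ge1-\varepsilon/2$ otherwise.

\emph{The Shapley value.} All slacks are at most $2$, and those of the partition vanish. There are at most $n/2$ coalitions $Q_j\cup\{q_j'\}$, and $\gamma_3\le\gamma_2$ because $n>24$. Lemma~\ref{lem:diff} gives
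\[
|\tilde\tau_p(v)-\tilde\phi_p(v)|\le2\gamma_1\sum_{i\in N}|(a_{\{i\}})_p|+n\gamma_2
=\frac4n+\frac{n}{(n-1)(n-2)}\le\frac6n\le\frac\varepsilon2.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

For every family of known coalitions, the set of 1-convex extensions is the product of a polyhedron in $\R^{n+1}$ and an orthant. Among admissible families, we have determined exactly those on which the average values always coincide, and those on which the average $\tau$-value is additive.

We have not classified coincidence when the worth of the grand coalition is unknown. We also do not know the complexity of approximating the average values when all known proper coalitions have at most two players.

\begin{thebibliography}{99}
\bibitem{BC} J. Bok, M. \v{C}ern\'y. 1-convex extensions of incomplete cooperative games and the average value. \emph{Theory and Decision} 96 (2024), 239--268. Our theorem numbers and comments refer to the preprint, arXiv:2107.04679.
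\bibitem{Approx} M. \v{C}ern\'y. Approximations of solution concepts of cooperative games. arXiv:2212.04748.
\bibitem{UD} M. \v{C}ern\'y. A new value for cooperative games on intersection-closed systems. arXiv:2501.05169.
\bibitem{CBHH} M. \v{C}ern\'y, J. Bok, D. Hartman, M. Hlad\'ik. Positivity and convexity in incomplete cooperative games. \emph{Annals of Operations Research} 340 (2024), 785--809.
\bibitem{CG} M. \v{C}ern\'y, M. Grabisch. Player-centered incomplete cooperative games. arXiv:2303.17033.
\bibitem{Driessen85} T. S. H. Driessen. Properties of 1-convex $n$-person games. \emph{OR Spektrum} 7 (1985), 19--26.
\bibitem{Driessen88} T. S. H. Driessen. \emph{Cooperative Games, Solutions and Applications}. Kluwer, 1988.
\bibitem{ET} K. Elbassioni, H. R. Tiwary. On computing the vertex centroid of a polyhedron. arXiv:0806.3456.
\bibitem{GJ} H. Guo, M. Jerrum. Counting vertices of integral polytopes defined by facets. arXiv:2105.01469.
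\bibitem{JVV} M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science} 43 (1986), 169--188.
\bibitem{MI} S. Masuya, M. Inuiguchi. A fundamental study for partially defined cooperative games. \emph{Fuzzy Optimization and Decision Making} 15 (2016), 281--306.
\bibitem{Willson} S. J. Willson. A value for partially defined cooperative games. \emph{International Journal of Game Theory} 21 (1993), 371--384.
\bibitem{Ziegler} G. M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}

\end{document}
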